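\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\f}{{\bf f}}
\newcommand{\g}{{\bf g}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bz}{{\bf 0}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bphi}{{\boldsymbol\phi}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\e}{\epsilon}
\newcommand{\al}{\alpha}
\newcommand{\nm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Two Time-Scale Stochastic Approximation without Stable Subsystems:\\
The Exact Limit on Time-Scale Separation}
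\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two time-scale stochastic approximation (TTSSA) is meant for coupled equations whose singularly perturbed ODE is stable for every small value of the perturbation parameter. The standard convergence theorems assume more, namely that the fast and the slow subsystems are separately stable. In this paper we determine when stability of the ODE is enough by itself.

For linear equations the answer is an \textit{upper} limit on the separation of the time scales, governed by the product of the two dimensions and by its parity. Suppose there are $d$ slow and $l$ fast variables, with step sizes proportional to $t^{-a}$ and $t^{-b}$, where $1/2<b<a\le1$. If $d\ge2$ and $dl$ is even, then TTSSA converges for every stable system if and only if $(dl+1)(a-b)\le1-b$. In all other dimensions the necessary and sufficient condition is $dl(a-b)<1-b$. Thus the customary choice $a=1$ fails in every dimension, and every such pair of exponents fails in some dimension.

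We also give one logarithmically separated pair of step sizes that works for every stable linear system in every dimension. It yields a squared error of $o(t^{-\eta})$ for all $\eta<1$, almost surely and in the mean. Rates are obtained as well for biased measurements with growing variance, and locally for smooth nonlinear equations. For nonlinear equations that are merely Lipschitz, we show that no pair of separated step sizes works for all stable systems.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

Consider the equations $\f(\bth,\bphi)=\bz$, $\g(\bth,\bphi)=\bz$, where $\bth$ and $\f$ have $d\ge1$ components, and $\bphi$ and $\g$ have $l\ge1$ components. Write $\x=(\bth,\bphi)$ and $\bF=(\f,\g)$, and place the solution at the origin. The \textbf{Two Time-Scale Stochastic Approximation (TTSSA)} algorithm of \cite{Borkar97} moves $\bth$ along a noisy value of $\f$ with step size $\al_t$, and $\bphi$ along a noisy value of $\g$ with step size $\beta_t$. With
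\[
\e_t:=\al_t/\beta_t,\qquad D_\e:=\diag(\e I_d,I_l),
\]
it reads
\begin{equation}\label{eq:alg}
\x_{t+1}=\x_t+\beta_tD_{\e_t}\,[\,\bF(\x_t)+\w_t+\bxi_{t+1}\,].
\end{equation}
The step sizes are positive and deterministic, and $\x_0$ is deterministic. All processes are adapted to a filtration $\{\F_t\}$, and $E_t$ denotes expectation given $\F_t$. The vector $\w_t$ is the bias of the measurement, and $E_t(\bxi_{t+1})=\bz$.

The singularly perturbed ODE associated with \eqref{eq:alg}, written in the fast time, is
\begin{equation}\label{eq:ode}
\dot\x=D_\e\bF(\x).
\end{equation}
Our question is the following. \textit{Suppose it is known only that \eqref{eq:ode} is globally exponentially stable for each sufficiently small $\e>0$. For which step sizes with $\e_t\to0$ does TTSSA converge?}

\subsection{TTSSA and the Singularly Perturbed System}\label{ssec:intro}

The question comes from Vidyasagar \cite{MV26}, who presents TTSSA as the method to use when \eqref{eq:ode} may be unstable at $\e=1$ but is stable for all small $\e$. Since $\e_t$ eventually falls below any threshold, the user need not know how small $\e$ must be. The theorems of \cite{MV26}, however, are proved under the hypotheses of Saberi and Khalil \cite{SK84}. These make the fast and the reduced slow subsystems exponentially stable, and provide one Lyapunov function that serves for all small $\e$.

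The two hypotheses differ even in the plane. Take
\begin{equation}\label{eq:ex}
f(\theta,\phi)=-c\theta-\phi,\qquad g(\theta,\phi)=\theta,\qquad c>0.
\end{equation}
This is gradient descent-ascent on the Lagrangian $c\theta^2/2+\theta\phi$, with the multiplier as the fast variable. The ODE is exponentially stable for \textit{every} $\e>0$, although the fast subsystem has no equilibrium when $\theta\ne0$. Choose $\al_t=(t+1)^{-1}$ and $\beta_t=(t+1)^{-(1-\Delta)}$ with $\Delta$ small, as recommended in \cite{MV26}. The argument of Section \ref{sssec:nec} shows that TTSSA then fails to converge if $c\le\Delta/4$, even without noise. The reason is that the damping of the ODE vanishes with $\e$. To answer our question we must find out how quickly it can vanish.

\subsection{Literature Review}

The linear theory, from \cite{KT04} to the tight finite-time bounds of \cite{HKM24}, assumes that the fast block of the matrix and its Schur complement are both Hurwitz. Under that assumption all exponents $1/2<b<a\le1$ give convergence. Nonlinear versions of the same assumption underlie the rate results in \cite{MP06,Doan23,Chandak25,SA26}, and the boundedness results in \cite{MV26,MCLZ26}. In \cite{Chandak-NE} the slow map may be nonexpansive, but the fast map is a contraction. Borkar \cite{Borkar25} describes the limiting behavior when the individual time scales need not converge, but does not give a criterion in terms of the stability of \eqref{eq:ode}.

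In minimax optimization, stability for all small $\e$ is used as the definition of a stable point of a two time-scale method \cite{JNJ20,FR21}. Chae, Kim and Kim \cite{CKK24} study the spectrum when the fast block is singular, and find eigenvalues of order $\sqrt\e$ like those of \eqref{eq:ex}. Their ratio of step sizes is held fixed during a run. We know of no earlier convergence theorem that covers all linear systems that are stable for small $\e$, and of no earlier threshold that depends on the dimensions.

Several of our tools have precedents. The noise model and the use of the Robbins--Siegmund theorem follow \cite{KV24,MV26}. Solving a Lyapunov equation at each frozen parameter value is a classical device for slowly varying systems \cite{Desoer69}. The determinant of the Lyapunov operator is the guardian map of \cite{STA90}, which is also used in \cite{FR21}. Our extremal examples come from polynomials in two variables whose zero sets have high tangency with the imaginary axes. This tangency is akin to the contact order studied in \cite{BKPS21}, although no result from that theory is used.

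\section{Overview of the Paper}

\subsection{Contributions of the Paper}

\begin{itemize}
\item For every pair $(d,l)$, we find exactly which power-law step sizes make TTSSA converge for all stable linear systems, including the boundary cases (Theorem \ref{thm:main}).
\item This rests on a sharp result about the ODE. The stability margin of a stable linear system is at least of order $\e^{q^*}$, where $q^*$ equals $dl+1$ or $dl$ according to the dimensions, and this exponent is attained (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item For an individual linear system, we prove boundedness and convergence under conditions that involve two computable integers. Neither subsystem need be stable, and the errors may be biased and have unbounded variance (Theorem \ref{thm:conv}).
\item We give one pair of step sizes that works for all stable linear systems at a rate arbitrarily close to $t^{-1}$, and locally for smooth nonlinear systems (Theorem \ref{thm:univ}).
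\item We show that no such pair exists for globally Lipschitz systems (Theorem \ref{thm:nonlin}).
\end{itemize}

\subsection{Organization of the Paper}

Section \ref{sec:prelim} analyzes the ODE. It bounds the pole at $\e=0$ of the solution of a Lyapunov equation, and then constructs the worst systems. Section \ref{sec:main} states and proves the results on TTSSA. Section \ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean unless stated otherwise, and $\preceq$ is the usual order on symmetric matrices. The letters $c$ and $C$ denote positive constants that do not depend on $t$ or $\e$.

\subsection{A Convergence Theorem for Stochastic Processes}

\begin{theorem}[Robbins--Siegmund \cite{RS71}]\label{thm:RS}
Let $z_t,f_t,g_t,h_t$ be nonnegative adapted processes with $E_t(z_{t+1})\le(1+f_t)z_t+g_t-h_t$. If $\sum f_t$ and $\sum g_t$ are finite almost surely, then almost surely $z_t$ has a finite limit and $\sum h_t<\infty$.
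\end{theorem}

\subsection{Assumptions on the Singularly Perturbed System}

Except where stated otherwise, $\bF(\x)=A\x$, where the real matrix $A$ has blocks $A_{ij}$ conforming to $(\bth,\bphi)$. Our only assumption on $A$ is:
\begin{itemize}
\item[(SP)] The matrix $A_\e:=D_\e A$ is Hurwitz for all sufficiently small $\e>0$.
\end{itemize}
In particular $A$ is invertible. We put $N:=dl$ and distinguish two cases:
\[
\begin{array}{lll}
\text{Case I:}& d\ge2\text{ and }N\text{ is even}, & q^*:=N+1;\\
\text{Case II:}& d=1\text{ or }N\text{ is odd}, & q^*:=N.
\end{array}
\]
The spectrum of $A_\e$ is described by a polynomial in two variables:
\begin{equation}\label{eq:char}
P_A(u,v):=\det\big(\diag(uI_d,vI_l)-A\big),\qquad
\det(\lambda I-A_\e)=\e^dP_A(\lambda/\e,\lambda).
\end{equation}
Thus the eigenvalues of $A_\e$ are the numbers $\e u$ with $P_A(u,\e u)=0$.

Under (SP), for small $\e>0$ the equation
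\begin{equation}\label{eq:lyap}
A_\e\Sigma+\Sigma A_\e^\top=-D_\e
\end{equation}
has a unique solution $\Sigma(\e)$, which is positive definite and rational in $\e$.

\begin{definition}
The \textbf{indices} $r$ and $q$ of $A$ are the least nonnegative integers such that $\e^r\Sigma(\e)\preceq CI$ and $\e^q\Sigma(\e)\preceq CD_\e$ for some $C$ and all small $\e>0$. We set $W(\e):=\e^r\Sigma(\e)$.
\end{definition}

\subsection{Stability of the Singularly Perturbed System}

\begin{lemma}\label{lem:W}
The matrix $W$ is analytic at $\e=0$, and for small $\e>0$,
\begin{equation}\label{eq:W}
c\,\e^rD_\e\preceq W(\e)\preceq C\e^{r-q}D_\e .
\end{equation}
Moreover $r\le q\le r+1$, and $q=r$ if $W_{11}(0)=0$.
\end{lemma}

\begin{proof}
A rational function that is bounded as $\e\downarrow0$ is analytic at $0$. With $\tilde A=D_\e^{1/2}AD_\e^{1/2}$ and $\e\le1$,
\[
D_\e^{-1/2}\Sigma D_\e^{-1/2}=\int_0^\infty e^{s\tilde A}e^{s\tilde A^\top}ds\succeq\frac{1}{2\nm A}I .
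\]
This is the lower bound, and the upper bound is the definition of $q$. The inequalities $r\le q\le r+1$ follow from $\e I\preceq D_\e\preceq I$. If $W_{11}(0)=0$, then $W\preceq2\diag(W_{11},W_{22})\preceq CD_\e$.
\end{proof}

\begin{theorem}\label{thm:upper}
If $A$ satisfies (SP), then $r\le N$ and $q\le q^*$. Consequently every eigenvalue of $A_\e$ has real part at most $-c\,\e^{q^*}$ for small $\e>0$.
\end{theorem}

\begin{proof}
The last claim follows from the others, because \eqref{eq:lyap} gives $A_\e\Sigma+\Sigma A_\e^\top\preceq-c\,\e^q\Sigma$.

For a symmetric matrix $S$, put $Y=AS$ and define
\[
\K_\e S:=\begin{bmatrix}Y_{11}+Y_{11}^\top&\e Y_{12}+Y_{21}^\top\\
\e Y_{12}^\top+Y_{21}&Y_{22}+Y_{22}^\top\end{bmatrix}.
\]
This is $A_\e S+SA_\e^\top$ with its first diagonal block divided by $\e$. Hence \eqref{eq:lyap} says that $\K_\e\Sigma=-I$. Let $k(\e)$ be the determinant of $\K_\e$ on the space of symmetric matrices. If $\lambda_i$ are the eigenvalues of $A_\e$, then
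\begin{equation}\label{eq:prod}
\e^{d(d+1)/2}\,k(\e)=\prod_{i\le j}(\lambda_i+\lambda_j).
\end{equation}
So $k\not\equiv0$. Only $N$ of the scalar components of $\K_\e S$ involve $\e$, and they do so affinely. Thus $\deg k\le N$, and Cramer's rule gives $r\le N$. By Lemma \ref{lem:W}, $q\le N+1$.

Suppose now that $q=N+1$. We must show that Case I holds. By Lemma \ref{lem:W}, $r=N$ and $W_{11}(0)\ne0$. Since $\K_\e W=-\e^NI$, the matrix $W(0)$ lies in $\ker\K_0$. If this kernel has dimension $m$, then in a suitable basis $m$ columns of $\K_\e$ are divisible by $\e$, so every cofactor is divisible by $\e^{m-1}$. Therefore $r=N$ forces
\begin{equation}\label{eq:extreme}
k(\e)=k_0\e^N\ \text{ with }k_0\ne0,\qquad\ker\K_0=\R\,W(0).
\end{equation}

\textit{Step 1: $A_{22}$ is Hurwitz.} Its eigenvalues are eigenvalues of $A_0$, so they lie in the closed left half-plane. If $A_{22}z=i\omega z$ with $\omega$ real and $z\ne0$, then $\diag(0,\re zz^*)$ belongs to $\ker\K_0$. This contradicts \eqref{eq:extreme}, since $W_{11}(0)\neq0$.

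\textit{Step 2: The reduced matrix.} Let $A_R=A_{11}-A_{12}A_{22}^{-1}A_{21}$, which is invertible because $A$ is. We have $P_A(u,0)=\det(-A_{22})\det(uI-A_R)$. Hence, as $\e\to0$ from either side, $l$ eigenvalues of $A_\e$ tend to those of $A_{22}$, and the others have the form $\e u_j(\e)$, where $u_1,\dots,u_d$ tend to the eigenvalues of $A_R$. By (SP) these limits lie in the closed left half-plane.

In the equation $\K_0S=0$, the off-diagonal block gives $S_{21}=-A_{22}^{-1}A_{21}S_{11}$, and the last block then determines $S_{22}$ uniquely. What remains is
\begin{equation}\label{eq:red}
A_RS_{11}+S_{11}A_R^\top=0 .
\end{equation}
So the symmetric solutions of \eqref{eq:red} form a space of dimension one. It follows that $A_R$ has an eigenvalue $i\omega$ with $\omega>0$, and in particular $d\ge2$. Every eigenvector $z$ of such an eigenvalue gives a solution $\re zz^*$. A generalized eigenvector $y$ with $A_Ry=i\omega y+z$ would give the further independent solution $\re[i(zy^*-yz^*)]$. Hence $\pm i\omega$ are simple eigenvalues, and all other eigenvalues of $A_R$ have negative real parts.

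\textit{Step 3: Parity.} Say $u_1(\e)\to i\omega$. Cancel $\e^{d(d+1)/2}$ in \eqref{eq:prod}. Every remaining factor on the right has a nonzero limit, except for $u_1+\bar u_1$. By \eqref{eq:extreme} and (SP),
\[
\re u_1(\e)=-(c+o(1))\,\e^N\quad\text{as $\e\to0$ from either side.}
\]
Suppose $N$ is odd. Then for small $\e<0$ the matrix $A_\e$ has exactly $d-2$ eigenvalues in the open right half-plane. By \eqref{eq:prod} and \eqref{eq:extreme}, no eigenvalue lies on the imaginary axis for any real $\e\ne0$. So the number of eigenvalues in the right half-plane is $0$ for \textit{all} $\e>0$, and $d-2$ for \textit{all} $\e<0$.

As $\e\to\pm\infty$, the spectrum of $A_\e/\e$ tends to that of $A_{11}$ together with $l$ zeros. Thus $A_{11}$ has no eigenvalue in the open right half-plane, and at most $d-2$ in the open left half-plane. It therefore has an imaginary eigenvalue, with eigenvector $z$ say. The linear map
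\[
S\mapsto(Y_{11}+Y_{11}^\top,\ Y_{12},\ Y_{22}+Y_{22}^\top)
\]
annihilates $S=\diag(\re zz^*,0)$. But its determinant is the coefficient $k_0$ of $\e^N$ in $k$. This contradiction shows that $N$ is even.
\end{proof}

\textbf{Remark:} If $A_{22}$ and $A_R$ are both Hurwitz, the elimination in Step 2 shows that $\K_0$ is invertible. So the systems of the classical theory have $r=0$ and $q\le1$.

Next we show that the exponent $q^*$ is attained. The first lemma reduces this to a problem about polynomials. Let $\mathcal Q$ be the space of real polynomials $Q=\sum_{j\le d,\,k\le l}Q_{jk}u^jv^k$.

\begin{lemma}\label{lem:real}
Every $P\in\mathcal Q$ with $P_{dl}=1$ equals $P_A$ for some real matrix $A$.
\end{lemma}

\begin{proof}
Let $h_1(u)$ and $h_2(v)$ be the coefficients of $v^l$ and of $u^d$ in $P$. Both are monic, and $h_1h_2-P=\sum_{j<d,\,k<l}c_{jk}u^jv^k$. Let $e_d\in\R^d$ and $e_l\in\R^l$ be the last unit vectors. Choose companion matrices $A_{11},A_{22}$ of $h_1,h_2$ so that
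\[
e_d^\top(uI-A_{11})^{-1}=\frac{(1,u,\dots,u^{d-1})}{h_1(u)},\qquad
(vI-A_{22})^{-1}e_l=\frac{(1,v,\dots,v^{l-1})^\top}{h_2(v)}.
\]
Put $A_{12}=(c_{jk})$ and $A_{21}=e_le_d^\top$. The Schur complement formula gives
\[
P_A=h_1h_2\,[\,1-e_d^\top(uI-A_{11})^{-1}A_{12}(vI-A_{22})^{-1}e_l\,]=P.\qedhere
\]
\end{proof}

The idea of the next lemma is to start from a system with undamped modes, and to show that its damping can be prescribed to high order in $\e$. A root is called stable if its real part is negative.

\begin{lemma}\label{lem:poly}
There is a $P\in\mathcal Q$ with $P_{dl}=1$ that has the following properties. Here $h(v)$ denotes the coefficient of $u^d$ in $P$.
\begin{enumerate}
\item For small $\e>0$, the equation $P(u,\e u)=0$ has a nonreal root $u(\e)$ with $\re u(\e)\sim-c\,\e^{q^*-1}$.
\item In Case I, $u(\e)\to i\omega_0$ with $\omega_0>0$. The polynomial $P(u,0)$ has the roots $\pm i\omega_0$ and $d-2$ stable roots, and $h$ has $l$ stable roots.
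\item In Case II, $\e|u(\e)|^2$ has a positive limit. The polynomial $P(u,0)$ has degree $d-1$ and only stable roots, and $h$ has the root $0$ and $l-1$ stable roots.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: An undamped polynomial.} Let $p$ be a real monic polynomial with $d$ distinct roots $\varrho_j$ on the imaginary axis. In Case I, let $\pm i$ be among them. By Rolle's theorem the roots of $p'$ are imaginary and simple, and they differ from those of $p$. Define
\[
(p_0,p_1)=\begin{cases}(p,p')&\text{in Case I},\\ (p',p)&\text{in Case II},\end{cases}
\qquad Z=\frac{p_0}{p_1},\qquad G=(p_1-p_0)^{l-1},
\]
\[
P^0(u,v)=\big(p_0(u)+v\,p_1(u)\big)(1+v)^{l-1}.
\]
The formula $p'/p=\sum_j(u-\varrho_j)^{-1}$ has two consequences. First, $Z'$ is real and positive on the imaginary axis, away from the poles of $Z$. Second, a root of $G$ satisfies $p'/p=1$, and so has positive real part. Hence $G(u)$ and $G(-u)$ are coprime.

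\textit{Step 2: A surjective linear map.} For $Q\in\mathcal Q$ define polynomials $R_Q$ and $H_Q$ by
\[
R_Q(u)=p_1(u)^l\,Q(u,-Z(u)),\qquad
H_Q(\omega^2)=(-1)^{\deg p_1}\re\big[R_Q(i\omega)G(-i\omega)\big]\quad(\omega\in\R).
\]
Then $\deg R_Q\le N+d$ and $\deg G=N-d$, so $\deg H_Q\le N$. We claim that every real polynomial of degree at most $N$ occurs as $H_Q$.

If $R_Q=0$, then $p_0+vp_1$ divides $Q$ by Gauss's lemma, and the quotient is a polynomial in $v$ alone of degree less than $l$. So $Q\mapsto R_Q$ has rank $(d+1)(l+1)-l=N+d+1$, and it is onto the polynomials of degree at most $N+d$. On that space consider the map $R\mapsto R(u)G(-u)+R(-u)G(u)$. By coprimeness, its kernel consists of the products of $G$ with odd polynomials of degree at most $2d$. The kernel thus has dimension $d$, and the rank is $N+1$. This proves the claim.

Comparing leading terms also shows that
\begin{equation}\label{eq:lead}
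\text{the coefficient of $s^N$ in $H_Q(s)$ is $Q_{dl}$ in Case I, and $Q_{d0}$ in Case II.}
\end{equation}
Put $K=q^*-1$. For $0\le j\le K$, choose $Q^{(j)}$ so that $H_{Q^{(j)}}(s)$ equals
\[
H_j(s):=(s-1)^j\ \text{ in Case I},\qquad H_j(s):=s^{N-1-j}\ \text{ in Case II}.
\]
From now on $P=P^0+Q$, where $Q$ is a small element of the span of $Q^{(0)},\dots,Q^{(K)}$. In Case II, \eqref{eq:lead} gives $P_{d0}=0$.

\textit{Step 3: Variation of a root.} Fix $\e\ge0$, and let $u=i\omega$ be a root of $p_0(u)+\e up_1(u)$. Then $p_1(u)\ne0$ and $\e u=-Z(u)$, so $(1+\e u)^{l-1}=G/p_1^{l-1}$. The derivative of $P^0(u,\e u)$ at this root is therefore $p_1(Z'+\e)G/p_1^{l-1}\ne0$. When $P^0$ is perturbed in the direction $Q$, the first variation of the root is $\delta u=-R_Q/[Gp_1^2(Z'+\e)]$. Since $p_1$ is even or odd, $p_1(i\omega)^2=(-1)^{\deg p_1}|p_1(i\omega)|^2$. Hence
\begin{equation}\label{eq:var}
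\re\delta u=-\frac{H_Q(\omega^2)}{|G(i\omega)|^2\,|p_1(i\omega)|^2\,(Z'(i\omega)+\e)} .
\end{equation}

\textit{Step 4: The distinguished root.} In Case I, let $u(\e;Q)$ be the simple root of $P(u,\e u)$ near $i$. It is analytic in $(\e,Q)$.

In Case II, put $\e=\mu^2$ and $u=z/\mu$. Because $P_{d0}=0$, the expression $\mu^{d-1}P(z/\mu,\mu z)$ is a polynomial in $(z,\mu)$. At $\mu=0$, $Q=0$ it equals $z^{d-1}(d+z^2)$. So it has an analytic root $z(\mu;Q)$ near $i\sqrt d$, and we set $u(\e;Q)=z(\mu;Q)/\mu$ for $\mu>0$. Local uniqueness gives $z(-\mu;Q)=-\overline{z(\mu;Q)}$ for real $\mu$. Thus $\re z/\mu$ is an even analytic function of $\mu$.

In both cases, then, $\re u(\e;Q)$ is analytic in $(\e,Q)$ near $(0,0)$. Let $\mathcal J(Q)\in\R^{K+1}$ list its Taylor coefficients in $\e$ of orders $0,\dots,K$. The roots of $p_0+\e up_1$ are symmetric about the imaginary axis. By local uniqueness $u(\e;0)=i\omega(\e)$ is imaginary, so $\mathcal J(0)=0$.

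In Case I, $Z'(i)=1$ gives $\omega(\e)^2=1-2\e+O(\e^2)$, and the denominator in \eqref{eq:var} has a positive limit. In Case II, $\omega^2\sim d/\e$ and $Z'(i\omega)\sim d/\omega^2$, so the denominator is asymptotic to $2d\,\omega^{2(N-1)}$. In both cases the variation \eqref{eq:var} in the direction $Q^{(j)}$ has exact order $\e^j$. For $j=K$ its leading coefficient is negative; in Case I this uses that $N$ is even. So the derivative of $\mathcal J$ at $0$ is triangular and invertible. By the inverse function theorem, for small $\delta>0$ there is
\[
Q_\delta=\delta Q^{(K)}+O(\delta^2)\quad\text{with}\quad\mathcal J(Q_\delta)=(0,\dots,0,-c\delta).
\]
Then $P=P^0+Q_\delta$ has a root $u(\e)$ with all the stated properties.

\textit{Step 5: The other roots.} The polynomial $P(u,0)$ has the same degree as $p_0$, and its roots are perturbations of those of $p_0$. At each root $i\omega$ of $p_0$, other than $\pm i$ in Case I, we have $H_K(\omega^2)>0$. By \eqref{eq:var} with $\e=0$, these roots become stable for small $\delta>0$.

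In Case I, $h=(1+v)^{l-1}+O(\delta)$, and its coefficient of $v^l$ is $\delta+O(\delta^2)$ by \eqref{eq:lead}. So $l-1$ roots are near $-1$, and the last one is asymptotic to $-1/\delta$. In Case II, $h=v[(1+v)^{l-1}+O(\delta)]$. Fix a small $\delta$ and divide $P$ by $P_{dl}$.
\end{proof}

\begin{theorem}\label{thm:lower}
For each $(d,l)$ there are a matrix $A$ satisfying (SP) and an invertible real matrix $U(\e)$, analytic near $\e=0$, such that
\[
U(\e)^{-1}A_\e U(\e)=\diag\big(\Lambda_0(\e),\ \e\Lambda_S(\e),\ \Lambda_F(\e)\big).
\]
The matrices $\Lambda_0,\Lambda_S,\Lambda_F$ are analytic, $\Lambda_S(0)$ and $\Lambda_F(0)$ are Hurwitz (either block may be absent), and
\[
\Lambda_0=\begin{bmatrix}-\tau/2&\varpi\\-\varpi&-\tau/2\end{bmatrix}\ \text{ in Case I},\qquad
\Lambda_0=\begin{bmatrix}0&1\\-\kappa&-\tau\end{bmatrix}\ \text{ in Case II}.
\]
Here $\tau(\e)\sim c_1\e^{q^*}$ and $\kappa(\e)\sim c_2\e$, with $c_1,c_2>0$.
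\end{theorem}

\begin{proof}
Realize the polynomial of Lemma \ref{lem:poly} as $P_A$. Since $P(0,0)\ne0$, the matrix $A$ is invertible. Put $\hat A_\e=A^{-1}\diag(I_d,\e I_l)$, so that
\[
A_\e\hat A_\e=\hat A_\e A_\e=\e I .
\]
The nonzero eigenvalues of $A_0$ are the nonzero roots of $h$. Those of $\hat A_0$ are the reciprocals of the roots of $P(u,0)$.

Let $\Pi_F(\e)$ be the spectral projection of $A_\e$ for the eigenvalues near the stable eigenvalues of $A_0$. Define $\Pi_S(\e)$ in the same way from $\hat A_\e$. Being contour integrals of resolvents, these projections are analytic near $0$ \cite[Chapter II]{Kato}. They are real, and they commute with each other and with $A_\e$ and $\hat A_\e$. Their product is zero for small $\e$, because on its range both $A_\e$ and $\hat A_\e$ have spectra bounded away from zero. By Lemma \ref{lem:poly} their ranks add up to $d+l-2$. So $\Pi_0=I-\Pi_S-\Pi_F$ has rank two.

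Apply each projection $\Pi(\e)$ to a fixed basis of the range of $\Pi(0)$. This gives an analytic basis in which $A_\e$ and $\hat A_\e$ are block diagonal. On the range of $\Pi_S$ we have $A_\e=\e\hat A_\e^{-1}$. So the last two blocks are as stated.

Since $\e u(\e)\to0$, and $1/u(\e)$ tends to the imaginary axis, the eigenvalues of the first block are $\e u(\e)$ and its conjugate. Put $\tau=-2\e\re u(\e)$ and $\kappa=\e^2|u(\e)|^2$. In Case I, the first block of $\hat A_0$ has two distinct nonreal eigenvalues. The real and imaginary parts of an analytic eigenvector of $\hat A_\e$ give the stated form. In Case II, $\Lambda_0(0)$ is nilpotent, and it is nonzero because $\det\Lambda_0\sim c_2\e$. Choose a row vector $v$ such that $v$ and $v\Lambda_0(0)$ are independent. The coordinates $(v\y,\,v\Lambda_0(\e)\y)$ give the companion form. All three blocks are Hurwitz for small $\e>0$, so (SP) holds.
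\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Main Theorems}

We use the error model of \cite{MV26}, with the bounds for the two blocks merged. For deterministic constants $B_t$ and $M_t$:
\begin{itemize}
\item[(N1)] $\nm{\w_t}\le B_t(1+\nm{\x_t})$.
\item[(N2)] $E_t(\nm{\bxi_{t+1}}^2)\le M_t^2(1+\nm{\x_t}^2)$.
\end{itemize}
The errors are called \textbf{standard} if these hold with $B_t=0$ and $\sup_tM_t<\infty$.

\begin{theorem}\label{thm:main}
Fix $d,l\ge1$, and let $\al_t=\al_0(t+1)^{-a}$ and $\beta_t=\beta_0(t+1)^{-b}$, where $1/2<b<a\le1$. The following statements are equivalent. In 2--4 the conclusion is required for every $A$ satisfying (SP) and every $\x_0$.
\begin{enumerate}
\item The exponents satisfy
\begin{equation}\label{eq:law}
\begin{cases}(dl+1)(a-b)\le1-b&\text{if $d\ge2$ and $dl$ is even},\\
dl\,(a-b)<1-b&\text{otherwise}.\end{cases}
\end{equation}
\item $E\nm{\x_t}^2\to0$ whenever the errors are standard.
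\item $\x_t\to\bz$ almost surely whenever $\w_t=\bz$ and $\sup_tE\nm{\bxi_t}^m<\infty$ for every $m$.
\item $\x_t\to\bz$ when there are no measurement errors.
\end{enumerate}
If $b\ge2/3$, they are also equivalent to almost sure convergence for all standard errors.
\end{theorem}

\textbf{Remarks:}
\begin{itemize}
\item In Case I, \eqref{eq:law} says that the Robbins--Monro condition $\sum\al_t=\infty$ has to be replaced by
\[
\sum_t\al_t\,(\al_t/\beta_t)^{dl}=\infty .
\]
\item The choice $a=1$ violates \eqref{eq:law} in every dimension. The two dimensions do not play symmetric roles. For instance, $(a,b)=(0.75,0.6)$ works for $(d,l)=(1,2)$ but not for $(d,l)=(2,1)$.
\item Noise does not repair the failure. If statement 4 fails for $A$, the convergent initial conditions form a proper subspace. Two runs driven by the same additive errors differ by an error-free run. By Fubini's theorem, for any error sequence that does not depend on the state, the probability that $\x_t\to\bz$ is then zero for almost every $\x_0$.
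\end{itemize}

The sufficiency of \eqref{eq:law} comes from the next theorem, which treats one matrix and general step sizes. Define
\[
\rho_t:=\beta_t\e_t^q,\qquad\sigma_t:=\beta_tM_t^2\e_t^{-r}+B_t^2\e_t^{-r-q}.
\]

\begin{theorem}\label{thm:conv}
Suppose $A$ satisfies (SP) and has indices $r,q$. Suppose (N1) and (N2) hold, and
\begin{equation}\label{eq:steps}
\e_t\to0,\qquad\beta_t=o(\e_t^r),\qquad|\e_{t+1}-\e_t|=o(\beta_t\e_t^{r+1}).
\end{equation}
\begin{enumerate}
\item If $\sum\beta_t\sigma_t<\infty$, then $\{\x_t\}$ is bounded almost surely. If also $\sum\rho_t=\infty$, then $\x_t\to\bz$ almost surely.
\item If $\sigma_t\to0$, then there are constants $c,C,t_0$ such that, for all $t\ge s\ge t_0$,
\begin{equation}\label{eq:ms}
E\nm{\x_t}^2\le C\max\Big\{\exp\Big(-c\sum_{k=s}^{t-1}\rho_k\Big),\ \sup_{k\ge s}\sigma_k\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\textbf{Remark:} For the step sizes of Theorem \ref{thm:main} and standard errors, this gives mean-square convergence when
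\begin{equation}\label{eq:inst}
r(a-b)<1-b\quad\text{and}\quad q(a-b)\le1-b .
\end{equation}
In the classical situation $r=0$, $q\le1$, so the whole range $1/2<b<a\le1$ is recovered.

Theorem \ref{thm:main} shows that no power-law separation is safe in all dimensions. A logarithmic one is.

\begin{theorem}\label{thm:univ}
For $t\ge2$, let
\[
\beta_t=\frac{\exp\sqrt{\log t}}{t},\qquad\al_t=\frac{\beta_t}{\log t}.
\]
Suppose $A$ satisfies (SP), and that (N1), (N2) hold with $B_t=O(t^{-\gamma})$ and $M_t=O(t^\nu)$, where $\gamma>0$ and $0\le\nu<1/2$. Put $\eta^*=\min\{2\gamma,1-2\nu\}$.
\begin{enumerate}
\item If $\bF(\x)=A\x$, then $t^\eta\nm{\x_t}^2\to0$ almost surely and in the mean, for every $\eta<\eta^*$.
\item Suppose only that $\bF(\x)=A\x+O(\nm\x^2)$ as $\x\to\bz$. Fix $\zeta>0$, and start the algorithm at time $T$ from a point with $\nm{\x_T}\le T^{-\zeta}$. Then the probability that $t^\eta\nm{\x_t}^2\to0$ for every $\eta<\eta^*$ tends to one as $T\to\infty$.
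\end{enumerate}
\end{theorem}

\textbf{Remark:} For standard errors one can take $\eta^*=1$. The exponent stated in \cite{MV26}, for nonlinear equations with two stable subsystems, is $\min\{\gamma,1-2\nu\}$.

The last theorem shows that a global result for all Lipschitz equations needs some hypothesis beyond stability of the ODE.

\begin{theorem}\label{thm:nonlin}
Let any step sizes with $\beta_t\to0$, $\sum\beta_t=\infty$ and $\e_t\to0$ be given. There is a globally Lipschitz $\bF$, with $d=l=2$, such that \eqref{eq:ode} is globally exponentially stable for every $\e>0$, while the error-free iterations satisfy $\inf_t\nm{\bth_t}>0$ whenever $\bth_0\ne\bz$.
\end{theorem}

\subsection{Proofs of Main Theorems}

Write $D_t=D_{\e_t}$, $W_t=W(\e_t)$ and $\Gamma_t=I+\beta_tD_tA$. One-step estimates are asserted for all sufficiently large $t$.

\subsubsection{Proof of Theorem \ref{thm:conv}}

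Since $W$ is bounded and $D_t^2\preceq D_t$, equation \eqref{eq:lyap} gives
\[
\Gamma_tW_t\Gamma_t^\top=W_t-\beta_t\e_t^rD_t+\beta_t^2D_tAW_tA^\top D_t
\preceq W_t-(1-o(1))\beta_t\e_t^rD_t .
\]
Since $W$ is analytic at $0$ and $\e_tI\preceq D_t$, condition \eqref{eq:steps} gives
\[
\pm(W_{t+1}-W_t)\preceq C|\e_{t+1}-\e_t|\,I\preceq o(\beta_t\e_t^r)D_t .
\]
Together with \eqref{eq:W}, the latter bound implies $\rho_tW_{t+1}\preceq C\beta_t\e_t^rD_t$. Hence there is a $c>0$, fixed for the rest of this proof, such that
\begin{equation}\label{eq:key}
\Gamma_tW_t\Gamma_t^\top+\tfrac12\beta_t\e_t^rD_t\preceq(1-2c\rho_t)W_{t+1}.
\end{equation}

For the first conclusion, we use the time-varying Lyapunov function
\[
V_t:=\x_t^\top W_t^{-1}\x_t ,\qquad\text{which satisfies }\nm{\x_t}^2\le CV_t .
\]
By \eqref{eq:key}, $\nm{W_{t+1}^{-1/2}\Gamma_tW_t^{1/2}}^2\le1-2c\rho_t$. By \eqref{eq:W} and $\e_{t+1}/\e_t\to1$, also $\nm{W_{t+1}^{-1/2}D_t}^2\le C\e_t^{-r}$. Expand $V_{t+1}$ using \eqref{eq:alg}. The cross term containing $\bxi_{t+1}$ has zero conditional mean. For the bias, use
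\[
\nm{\y+\z}^2\le(1+c\rho_t)\nm\y^2+\big(1+(c\rho_t)^{-1}\big)\nm\z^2 .
\]
The result is
\begin{align}
E_t(V_{t+1})&\le(1-c\rho_t)V_t+C\beta_t\e_t^{-r-q}\nm{\w_t}^2+C\beta_t^2\e_t^{-r}E_t(\nm{\bxi_{t+1}}^2)\label{eq:V1}\\
&\le(1-c\rho_t)V_t+C\beta_t\sigma_t(1+V_t).\label{eq:V2}
\end{align}
By Theorem \ref{thm:RS}, $V_t$ has a finite limit and $\sum\rho_tV_t<\infty$ almost surely. If $\sum\rho_t=\infty$, the limit must be zero.

For the second conclusion, let $X_t=E(\x_t\x_t^\top)$, which is finite by induction. Let $m_t$ be the least number such that $X_t\preceq m_tW_t$, so that $E\nm{\x_t}^2\le Cm_t$. The same expansion, applied to outer products, gives
\[
X_{t+1}\preceq(1+c\rho_t)\,m_t\Gamma_tW_t\Gamma_t^\top+C\sigma_t(1+m_t)\,\beta_t\e_t^rD_t .
\]
Both terms are controlled by \eqref{eq:key}, and therefore
\[
m_{t+1}\le(1-c\rho_t)\max\{m_t,\ 2C\sigma_t(1+m_t)\}.
\]
Once $4C\sigma_t\le1$, the maximum is at most $\max\{m_t,4C\sigma_t\}$, as one sees by treating $m_t\le1$ and $m_t>1$ separately. So $m_t$ is bounded, and iterating from $s$ to $t$ gives \eqref{eq:ms}. \qed

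\subsubsection{Proof of Theorem \ref{thm:main}: Sufficiency}

Put $\Delta=a-b$ and assume \eqref{eq:law}. By Theorem \ref{thm:upper}, every $A$ satisfying (SP) obeys \eqref{eq:inst}. We have $|\e_{t+1}-\e_t|=O(\e_t/t)$ and $r\Delta<1-b<b$, so \eqref{eq:steps} holds. Moreover $\rho_t\ge c/t$, and $\sigma_t=O(t^{-(b-r\Delta)})$ for standard errors. Taking $s=\lceil\sqrt t\,\rceil$ in \eqref{eq:ms} gives
\begin{equation}\label{eq:poly}
E\nm{\x_t}^2=O(t^{-\delta})\quad\text{for some }\delta>0 .
\end{equation}
This proves statements 2 and 4. If $b\ge2/3$, then $2b-r\Delta>3b-1\ge1$. Thus $\sum\beta_t\sigma_t<\infty$, and Theorem \ref{thm:conv} gives almost sure convergence for standard errors.

For statement 3, put $\Phi_{t,k}=\Gamma_{t-1}\cdots\Gamma_k$, so that
\[
\x_t=\Phi_{t,0}\x_0+\sum_{k<t}\beta_k\Phi_{t,k+1}D_k\bxi_{k+1}.
\]
The first term tends to zero by statement 4. For $m\ge2$, the inequalities of Burkholder and Minkowski bound the squared $L^m$ norm of the sum by
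\[
C_m\sum_{k<t}\beta_k^2\nm{\Phi_{t,k+1}D_k}_{\rm F}^2 ,
\]
where $\nm\cdot_{\rm F}$ is the Frobenius norm. This last sum is the mean-squared error of the algorithm started at $\bz$ with independent standard normal errors. By \eqref{eq:poly} it is $O(t^{-\delta})$. Choose $m>2/\delta$, and apply Markov's inequality and the Borel--Cantelli lemma. \qed

\subsubsection{Proof of Theorem \ref{thm:main}: Necessity}\label{sssec:nec}

Each of the convergence statements contains statement 4 as a special case. So suppose that \eqref{eq:law} fails; we produce an error-free run that does not tend to zero. The failure of \eqref{eq:law} means that
\[
\sum_t\beta_t\e_t^{q^*}<\infty\ \text{ in Case I},\qquad\beta_t\e_t^{q^*}=O(1/t)\ \text{ in Case II}.
\]
Take $A$ from Theorem \ref{thm:lower}, and write $U_t,\tau_t,\kappa_t,\varpi_t$ for the values at $\e_t$. Multiplying $A$ by a positive constant multiplies $\tau$ by that constant, and preserves the stated form after a constant rescaling of $U$. So we may assume that $\Gamma_t$ is invertible for every $t\ge0$, and in Case II that $\beta_t\tau_t\le\Delta/(4t)$ for large $t$. By invertibility, we may prescribe $\x_T$ at a time $T$ of our choice.

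Introduce coordinates $(\y_t,\z_t)$, with $\y_t\in\R^2$, by
\[
(\y_t,\z_t)=U_t^{-1}\x_t\ \text{ in Case I},\qquad
(\y_t,\z_t)=\diag(1,\kappa_t^{-1/2},I)\,U_t^{-1}\x_t\ \text{ in Case II}.
\]
Since $U_{t+1}^{-1}U_t=I+O(t^{-1-\Delta})$, one step of the algorithm multiplies $(\y_t,\z_t)$ by
\[
\diag(J_t,L_t)+O(e_t),\qquad L_t=\diag\big(I+\al_t\Lambda_S(\e_t),\ I+\beta_t\Lambda_F(\e_t)\big).
\]
Here, in Case I,
\[
J_t=\begin{bmatrix}1&\beta_t\varpi_t\\-\beta_t\varpi_t&1\end{bmatrix},\qquad
e_t=C(t^{-1-\Delta}+\beta_t\e_t^{q^*}),
\]
and in Case II,
\[
J_t=\begin{bmatrix}1&0\\0&j_t\end{bmatrix}
\begin{bmatrix}1&\beta_t\sqrt{\kappa_t}\\-\beta_t\sqrt{\kappa_t}&1\end{bmatrix},\qquad
j_t=(1-\beta_t\tau_t)\sqrt{\frac{\kappa_t}{\kappa_{t+1}}},\qquad
e_t=C(t^{-1-\Delta/2}+\beta_t^2).
\]
In Case II, $\kappa(\e)/\e$ is analytic and positive at $0$. Thus $\sqrt{\kappa_t/\kappa_{t+1}}=1+(\Delta/2+o(1))/t$, and $j_t\ge1$ for large $t$.

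In both cases, therefore, $\sum e_t<\infty$ and $\nm{J_t\y}\ge\nm\y$ for all $\y$. Measure $\z$ in the norm given by quadratic Lyapunov functions of $\Lambda_S(0)$ and $\Lambda_F(0)$. Then $L_t$ is nonexpansive for large $t$. With $C$ large enough,
\[
\nm{\y_{t+1}}\ge\nm{\y_t}-e_t(\nm{\y_t}+\nm{\z_t}),\qquad
\nm{\z_{t+1}}\le\nm{\z_t}+e_t(\nm{\y_t}+\nm{\z_t}).
\]
Choose a large $T$ with $\sum_{t\ge T}e_t\le1/8$, and take $\nm{\y_T}=1$ and $\z_T=\bz$. As long as $\nm{\z_t}/\nm{\y_t}\le1$, we have $\nm{\y_{t+1}}\ge(1-2e_t)\nm{\y_t}$, and the ratio increases by at most $8e_t$. By induction,
\[
\nm{\z_t}\le\nm{\y_t}\quad\text{and}\quad\nm{\y_t}\ge3/4\qquad\text{for all }t\ge T .
\]
In Case I this shows that $\x_t\not\to\bz$.

In Case II, suppose that $\x_t\to\bz$. The first component $y_{t,1}$ was not rescaled, so it tends to zero. Then eventually $|y_{t,2}|\ge\nm{\y_t}/2\ge3/8$, and
\[
y_{t+1,2}=(1+o(1))\,y_{t,2},\qquad
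y_{t+1,1}-y_{t,1}=\big(\beta_t\sqrt{\kappa_t}+O(e_t)\big)\,y_{t,2}.
\]
So $y_{t,2}$ eventually has a constant sign. Now $\beta_t\sqrt{\kappa_t}$ has exact order $t^{-(a+b)/2}$ with $(a+b)/2<1$, while $e_t=o(1/t)$. Hence $|y_{t,1}|\to\infty$, a contradiction. \qed

\subsubsection{Proof of Theorem \ref{thm:univ}}

The factor $\exp\sqrt{\log t}$ grows faster than every power of $\log t$, and more slowly than every positive power of $t$. Hence, whatever $r$ and $q$ are, \eqref{eq:steps} holds and
\[
t\rho_t\to\infty,\qquad\sigma_t\le t^{-\eta^*+o(1)},\qquad\beta_t\sigma_t=o(\rho_t).
\]
Fix $0<\eta<\eta^*$ and put $z_t=t^\eta V_t$. By \eqref{eq:V2}, for large $t$,
\begin{equation}\label{eq:z}
E_t(z_{t+1})\le(1-c\rho_t/2)z_t+g_t,\qquad g_t=Ct^\eta\beta_t\sigma_t,\qquad\sum_tg_t<\infty .
\end{equation}
Since $\sum\rho_t=\infty$, Theorem \ref{thm:RS} gives $z_t\to0$ almost surely. Applied to the deterministic sequence $E(z_t)$, it gives $E(z_t)\to0$. This is the first conclusion.

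For the second, fix $0<\eta_0<\min\{2\zeta,\eta^*\}$, and let $T'$ be the first time $t\ge T$ at which $t^{\eta_0}V_t>1$. Treat $\bF(\x_t)-A\x_t$ as additional bias in \eqref{eq:V1}. For $T\le t<T'$ it contributes at most
\[
C\beta_t\e_t^{-r-q}V_t^2\le C\beta_t\e_t^{-r-q}t^{-\eta_0}V_t=o(\rho_t)V_t .
\]
So for each $\eta$, \eqref{eq:z} still holds on $\{t<T'\}$ for large $t$. Take $\eta=\eta_0$. Then $z_t+\sum_{k\ge t}g_k$, stopped at $T'$, is a nonnegative supermartingale. By the maximal inequality and \eqref{eq:W},
\[
\Pr(T'<\infty)\le C\e_T^{-r-1}T^{\eta_0-2\zeta}+\sum_{k\ge T}g_k\to0\quad\text{as }T\to\infty .
\]
Finally, for each $\eta\in(0,\eta^*)$, Theorem \ref{thm:RS} applied to $z_t1_{\{t<T'\}}$ shows that $z_t\to0$ almost surely on $\{T'=\infty\}$. \qed

\subsubsection{Proof of Theorem \ref{thm:nonlin}}

Identify $\R^2$ with the complex plane. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, nondecreasing, constant on $[1,\infty)$, and zero exactly at $0$. Define
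\[
f(\theta,\phi)=\big(i-\chi(|\phi/\theta-1|)\big)\theta,\qquad f(0,\phi)=0,\qquad g(\theta,\phi)=\theta-\phi .
\]
This vector field is positively homogeneous of degree one, and locally Lipschitz away from the origin. So it is globally Lipschitz.

Along \eqref{eq:ode}, neither $|\theta|$ nor $\max\{|\theta|,|\phi|\}$ increases. If $|\theta|$ were a nonzero constant along a solution, we would have $\phi\equiv\theta$. Then $\dot\phi=0$ while $\dot\theta=i\e\theta\ne0$, which is impossible. By LaSalle's principle $\theta\to0$, and then $\phi\to0$. So the origin is globally asymptotically stable. By homogeneity it is globally exponentially stable.

In the error-free algorithm, put $\psi_t=\phi_t/\theta_t-1$ and $\mu_t=i-\chi(|\psi_t|)$. Then
\[
\theta_{t+1}=(1+\al_t\mu_t)\theta_t,\qquad
\psi_{t+1}=\frac{(1-\beta_t)\psi_t-\al_t\mu_t}{1+\al_t\mu_t},
\]
and $|1+\al_t\mu_t|\ge\max\{1-\al_t,\al_t\}\ge1/2$. In particular $\theta_t$ never vanishes. By induction $|\psi_t|\le\max\{1,|\psi_0|\}\,s_t$, where
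\[
s_0=1,\qquad s_{t+1}=\frac{|1-\beta_t|s_t+2\al_t}{\max\{1-\al_t,1/2\}} .
\]
The sequence $s_t$ does not depend on $\chi$. For large $t$ it satisfies $s_{t+1}\le(1-\beta_t/2)s_t+4\e_t\beta_t$, so $s_t\to0$. Now choose
\[
\chi(s)=\int_0^{\min\{s,1\}}\min\big(\{1\}\cup\{2^{-t}:\sqrt{s_t}\ge v\}\big)\,dv .
\]
For each $v>0$ the minimum is over a finite set, so it is positive and $\chi$ is admissible. Also $\chi(\sqrt{s_t})\le2^{-t}$. Eventually $|\psi_t|\le\sqrt{s_t}$, and then $|\theta_{t+1}|\ge(1-2^{-t}\al_t)|\theta_t|$. Hence $|\theta_t|$ is bounded away from zero. \qed

\section{Conclusions}\label{sec:conc}

We have determined when stability of the singularly perturbed ODE, with no assumption on its subsystems, guarantees the convergence of TTSSA. For linear equations with power-law step sizes, it does so exactly when the separation obeys \eqref{eq:law}. The martingale approach remains effective in this setting, provided that the Lyapunov function changes with $\e_t$. The admissible separation shrinks like $1/(dl)$, and a logarithmic separation works in all dimensions with no loss in the exponent of the rate. For Lipschitz nonlinear equations, no separated step sizes work for every stable system.

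Three questions remain. First, \eqref{eq:law} is exact for the class of all stable matrices of a given size, whereas for an individual matrix we have proved only that \eqref{eq:inst} is sufficient. Second, when $1/2<b<2/3$ and the errors have only two moments, we have the exact region for mean-square convergence but not for almost sure convergence. Third, it would be useful to know whether some natural class of nonlinear equations, such as semialgebraic ones, admits a global version of Theorem \ref{thm:univ}.

\end{document}
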